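\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}

\title{Raising an Activation Threshold Can Prevent Recovery:\\ Chaos in an Overload Control for Large-Scale Service Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two large service pools that help each other under the fixed-queue-ratio control with activation and release thresholds (FQR-ART) of Perry and Whitt. This control can keep oscillating after an overload has ended, and the recommended remedy is to raise the activation threshold. We ask whether doing so can ever cause harm. We assume normal loading, inefficient sharing, unit queue ratios, a common abandonment rate and a common activation threshold. Under a mild bound on one release threshold, we give an explicit activation threshold above which the fluid model recovers from every state; its constant cannot be improved. Below that value, recovery is not monotone in the threshold. For a family of asymmetric systems, with sufficiently impatient customers, small thresholds and extremely inefficient sharing in one pool, increasing the threshold produces in turn congestion collapse, recovery from almost every state, collapse again, and recovery from every state. In the second regime the overload sizes from which there is no recovery form a Cantor set. The third regime is a narrow window, and for a positive-measure set of thresholds in it the collapse is chaotic. In the stochastic system of scale $n$, started with both fluid queues positive, moving from the second regime to the third raises the worst-case recovery time from order $\log n$ to at least exponential in $n$.
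\end{abstract}

\section{Introduction}

\subsection{Recovery After an Overload}

In this paper we examine how the threshold that switches on an overload control affects the return to normal operation. The setting is the X model. Two large pools of agents each have their own class of customers, and each can serve the other class at a slower rate. Under the FQR-ART control of Perry and Whitt \cite{PW15}, a pool takes customers from the other queue when two conditions hold. First, that queue must exceed the pool's own queue by an \emph{activation threshold}. Second, the number of customers still being shared in the opposite direction must be below a \emph{release threshold}.

When the arrival rates return to normal, the sharing should stop and the fluid-scaled queues should vanish. We call this \emph{recovery}.

\subsection{Oscillations and the Activation Threshold}

Recovery can fail. Shared customers slow down the helping pool, so its own queue grows and it comes to need help itself. The pools may then exchange roles indefinitely, with a permanent loss of throughput. This form of \emph{congestion collapse} was found in \cite{PW15}, where the proposed remedy is to increase the activation thresholds.

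The phenomenon was analyzed in \cite{PW16} for a symmetric underloaded model with slow abandonment. That paper gives conditions for endless oscillation and for the existence of a periodic equilibrium. It proves that an approximating system is \emph{bi-stable}, meaning that each solution tends to the stationary point or to a single periodic equilibrium, and it conjectures the same for the fluid model.

These results suggest a simple rule for design: collapse is periodic, and it disappears once the threshold passes a critical value. A manager who has found a satisfactory threshold could then add a safety margin with no risk to recovery. We ask whether that is so.

\subsection{New Contribution: A Higher Threshold Can Be Worse}

We treat normally loaded systems with inefficient sharing, unit ratio parameters, a common abandonment rate and a common activation threshold $k$. There are three results.

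First, a sufficiently large threshold is safe. Under a mild bound on one release threshold, Theorem \ref{thSafe} gives an explicit $\bar k$ such that every fluid solution recovers when $k\ge\bar k$. No smaller multiple of $\bar k$ has this property for all such systems.

Second, below $\bar k$ the simple rule is false. Theorem \ref{thMain} concerns asymmetric systems in which abandonment is fast enough, the thresholds are small relative to the pools, and one pool is far faster with its own class than with the other. There is an interval of thresholds for which almost every solution recovers, although there are infinitely many periodic equilibria. At certain \emph{larger} thresholds, an open set of states never recovers. For a positive-measure set of those thresholds, the amplitudes of successive oscillations are chaotic: they have an invariant density and a positive Lyapunov exponent.

Third, the reversal is present in the underlying Markov chain. For the same systems, started with positive fluid queues, Theorem \ref{thStoch} shows that recovery takes time $O(\log n)$ at the lower thresholds and can take exponential time at the higher ones.

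The cause is the wait imposed by the release threshold. Suppose that pool 2 has taken many class-1 customers. Pool 1 may not help class 2 until most of them have left. Because of abandonment, the class-2 backlog at the end of a long wait hardly depends on the length of the wait. Meanwhile, the class-2 customers already in pool 1 keep departing. Hence the size of the next oscillation first increases and then decreases with the size of the present one. If this hump is high, oscillations overshoot and then die out. Raising $k$ lowers the hump, and can trap them.

The second and third results are asymptotic in the parameters. We do not estimate how inefficient the sharing must be, and the window of harmful thresholds that we find is narrow. Our systems lie outside the class considered in \cite{PW16}. Thus we do not decide the conjecture made there, but we show that bi-stability does not extend to the general model of \cite{PW15}.

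\subsection{Other Related Literature}

\paragraph{Queue-Ratio Controls.} The control without release thresholds was introduced in \cite{PW09}. Its fluid limit, which involves a stochastic averaging principle, was established in \cite{PW11,PW13}. A limit theorem for oscillating solutions that do not slide along a threshold is in \cite{PW16}. Our solutions both oscillate and slide, so we include a short proof of the estimate that we need. For general Markov chains with discontinuous drift, see \cite{GG12}.

\paragraph{Chaos and Non-Monotonicity in Queues.} Chaos is known in other deterministic flow models with switching \cite{CSR93,EF91}. The possibility of such behavior in switching systems is noted in \cite{PW16}, where the numerical evidence for FQR-ART pointed to bi-stability instead. Stability regions of multiclass networks can be non-monotone in the rates \cite{D97}. Here the rates are fixed, and only a safety parameter of the control is varied.

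\paragraph{Methods from Dynamical Systems.} It is a standard idea that sliding lowers the dimension of a return map \cite{BBCK08}. Our rescaling to the quadratic family follows the one used for homoclinic tangencies \cite{PT93}. Invariant densities come from Jakobson's theorem \cite{J81}, in the form given by Gao and Shen \cite{GS14}. Logarithmic escape from unstable sets and exponential escape from stable ones are familiar for small random perturbations \cite{FW98,K81}.

\subsection{Organization of the Rest of the Paper}

The model and the results are in \S\ref{secModel}. We justify the fluid approximation in \S\ref{secApprox} and derive the safe threshold in \S\ref{secSafe}. In \S\ref{secMap} we construct the return map, and in \S\ref{secChaos} we analyze it. The stochastic system is treated in \S\ref{secStoch}, and \S\ref{secConc} lists open problems.

\section{The Normally Loaded X Model}\label{secModel}

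\subsection{The Stochastic System}

In system $n$, class $i$ arrives in a Poisson stream of rate $n\lambda_i$, and pool $j$ has $\lceil nm_j\rceil$ agents. Class-$i$ customers are served in pool $j$ at exponential rate $\mu_{i,j}>0$, and each waiting customer abandons at rate $\theta>0$. Let $Q^n_i$ be the length of queue $i$, and let $Z^n_{i,j}$ be the number of class-$i$ customers in pool $j$.

When both queues are nonempty, all agents are busy. An agent of pool 2 who finishes a service then takes a class-1 customer if
\[
Q_1^n-Q_2^n>nk \quad\text{and}\quad Z^n_{2,1}\le n\tau_{2,1},
\]
and takes a class-2 customer otherwise. Pool 1 follows the same rule with the indices exchanged. Here $k>0$ and $0<\tau_{i,j}<m_j$. The rule used when a queue is empty will play no role. We assume throughout that
\begin{equation}\label{stand}
\lambda_i=\mu_{i,i}m_i,\qquad \mu_{1,1}>\mu_{2,1},\qquad \mu_{2,2}>\mu_{1,2},\qquad \mu_{2,1}\le\mu_{1,2}.
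\end{equation}
The first three conditions are normal loading and inefficient sharing in the sense of \cite{PW15}. The last is only a choice of labels.

\subsection{The Fluid Model}

We abbreviate
\[
a=\mu_{2,1},\quad b=\mu_{1,2},\quad c=\mu_{1,1}-\mu_{2,1},\quad \gamma=\mu_{2,2}-\mu_{1,2},\quad \alpha=c\tau_{2,1},\quad \beta=\gamma\tau_{1,2}.
\]
Let $q_i$ and $z_{i,j}$ be the fluid counterparts of $Q^n_i$ and $Z^n_{i,j}$. The service capacities lost through sharing are $u=cz_{2,1}$ in pool 1 and $v=\gamma z_{1,2}$ in pool 2. The state is
\[
x=(q_1,q_2,u,v)\in\bS\equiv[0,\infty)^2\times[0,cm_1]\times[0,\gamma m_2],
\]
and its stochastic counterpart is $\bar X^n=(Q^n_1,Q^n_2,cZ^n_{2,1},\gamma Z^n_{1,2})/n$. Put $d=q_1-q_2$. The fluid equations of \cite[\S5.3]{PW15} become
\begin{equation}\label{ode}
\begin{aligned}
\dot q_1&=u-\theta q_1-U_1+U_2, &\qquad \dot u&=-au+cU_2, &\qquad U_1&=\Pi_{1,2}(\lambda_2-v),\\
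\dot q_2&=v-\theta q_2+U_1-U_2, & \dot v&=-bv+\gamma U_1, & U_2&=\Pi_{2,1}(\lambda_1-u).
\end{aligned}
\end{equation}
Thus $U_i$ is the rate at which class $i$ enters the other pool. Note that $\lambda_1-u\ge am_1$ and $\lambda_2-v\ge bm_2$. A \emph{solution} is an absolutely continuous path that satisfies \eqref{ode} almost everywhere (a.e.), with measurable $\Pi_{i,j}\in[0,1]$ such that
\begin{equation}\label{rule}
\Pi_{1,2}=\begin{cases}1,& d>k\text{ and }u<\alpha,\\ 0,& d<k\text{ or }u>\alpha,\end{cases}
\qquad
\Pi_{2,1}=\begin{cases}1,& d<-k\text{ and }v<\beta,\\ 0,& d>-k\text{ or }v>\beta.\end{cases}
\end{equation}

This definition agrees with the averaging principle. At a.e.\ time with $d=k$ we have $\dot d=0$, which forces $\Pi_{1,2}=(u-v-\theta k)/(2(\lambda_2-v))$. This is the steady-state probability of the fast process in \cite[\S6]{PW15}. The case $d=-k$ is the same.

Solutions exist by Filippov's theorem on differential inclusions \cite[\S7]{F88}, and Lemma \ref{lemPert} shows that they are unique. Since the shorter queue never receives help,
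\begin{equation}\label{queues}
\frac{d}{dt}(q_1\wedge q_2)\ge u\wedge v-\theta(q_1\wedge q_2),\qquad \frac{d}{dt}(q_1+q_2)=u+v-\theta(q_1+q_2).
\end{equation}
Hence solutions are bounded and remain in $\bS$, and positive queues remain positive.

\subsection{Main Results}

We say that a solution, or its initial state, \emph{recovers} if $x(t)\to0$. Let $\cN\subset\bS$ be the set of states that do not recover.

\begin{theorem}[a safe threshold]\label{thSafe}
Assume \eqref{stand} and $\alpha<2bm_2$. Then $\cN$ is empty whenever
\[
k\ \ge\ \bar k\equiv\alpha\int_0^{S}e^{(a-\theta)s}\,ds,\qquad\text{where } S\equiv a^{-1}\log(m_1/\tau_{2,1}).
\]
\end{theorem}

For the normally loaded periods of the example in \cite[\S7.1]{PW15}, $\bar k\approx0.045$; the threshold used there is $0.3$.

A \emph{release state} is a state with $u=\alpha$, $v\le\alpha+\theta k$ and $d>k$. At such a state, pool 2 has just been allowed to help class 1. We define its \emph{amplitude} to be
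\[
y=v+\gamma(d-k)/2 .
\]
This is approximately the capacity that pool 2 will have lost once $d$ is back at $k$. In the setting of the next theorem, every release state reached after a full oscillation lies on a curve $\cC$ in the $(v,d)$ plane. For release states on $\cC$ with amplitudes in the relevant range, the next amplitude is a smooth function $F(y)$ of the present one. We construct $\cC$ and $F$ in \S\ref{secMap}.

\begin{theorem}[collapse, recovery, collapse, recovery]\label{thMain}
Fix $a,b,c,\theta,\alpha>0$ with
\begin{equation}\label{rates}
a<b,\qquad a+b<\theta,\qquad c<2(\theta-b).
\end{equation}
Let $k^*=\alpha/(\theta-a)$ and fix $k_0\in(0,k^*)$. For every sufficiently large $\beta$ there are numbers $k_0<k_1<k_2<k^*$ with the following property. For each small $\delta>0$ there is an $M$ such that, if $\gamma,m_1,m_2\ge M$, then:
\begin{enumerate}
\item[(i)] For $k_0\le k\le k_1-\delta$, the set $\cN$ has nonempty interior.
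\item[(ii)] For $k_1+\delta\le k\le k_2-\delta$, the set $\cN$ has Lebesgue measure zero. There is a Cantor set $K$ on which $F$ is expanding and conjugate to the one-sided shift on two symbols. A solution fails to recover if and only if it reaches a release state on $\cC$ with amplitude in $K$.
\item[(iii)] There is an interval $W\subset(k_2-\delta,k_2+\delta)$, with length of order $\gamma^{-2}$, such that for $k\in W$ the set $\cN$ has nonempty interior and $F$ maps a compact interval $J$ into its interior. For a subset of $W$ of positive measure, $F$ has an ergodic absolutely continuous invariant probability measure with positive Lyapunov exponent. This measure is the limiting empirical distribution of the orbit of a.e.\ $y\in J$.
\item[(iv)] For $k\ge k_2+\delta$, the set $\cN$ is empty.
\end{enumerate}
\end{theorem}

For example, \eqref{rates} holds when $\mu_{1,1}=\mu_{1,2}=1$, $\mu_{2,1}=1/2$ and $\theta=2$; the rate $\mu_{2,2}$ is then taken large. The fluid model is unchanged if the state, arrival rates, pool sizes and thresholds are multiplied by a common factor. So the condition on $m_1$ and $m_2$ says only that the thresholds are small relative to the pools.

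Since $\bar k<k^*$ and $k_0$ is arbitrary, part (i) shows that $\bar k$ cannot be replaced by $(1-\epsilon)\bar k$ in Theorem \ref{thSafe}. Part (ii) gives infinitely many periodic equilibria, none of them stable.

These effects can be triggered by a single overload. For $0<z<m_1$, let $x_z$ be the state with $z_{1,2}=0$, $z_{2,1}=z$, $q_1=\mu_{1,1}z/\theta$ and $q_2=q_1+k$. Substitution shows that $x_z$ is a stationary point of the fluid model when the class-2 arrival rate is raised by $\theta k+(\mu_{1,1}+\mu_{2,1})z$. Thus $z$ measures the size of an overload that has just ended.

\begin{corollary}[dependence on the overload]\label{corOver}
The set $\{z:x_z\in\cN\}$ is a Cantor set in case (ii), and it contains an interval for $k\in W$.
\end{corollary}

Finally, fix a small $\epsilon>0$ and let $T^n=\inf\{t:|\bar X^n(t)|\le\epsilon\}$ be the recovery time of system $n$.

\begin{theorem}[recovery times]\label{thStoch}
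Fix parameters as in Theorem \ref{thMain}. Let $\bar X^n(0)=\xi+O(1/n)$, where $\xi\in\bS$ has both queues positive.
\begin{enumerate}
\item[(a)] If $k_1+\delta\le k\le k_2-\delta$, then $T^n/\log n$ is tight for every such $\xi$. If in addition $\xi\in\cN$, then $P(T^n\ge\kappa\log n)\to1$ for some $\kappa>0$.
\item[(b)] If $k\in W$, then there is a $\kappa>0$ such that $P(T^n\ge e^{\kappa n})\to1$ for a nonempty open set of such $\xi$.
\end{enumerate}
\end{theorem}

\section{Uniqueness and the Fluid Approximation}\label{secApprox}

Write \eqref{ode} as $\dot x=f(x,\Pi)$. The letter $C$ denotes constants that may change from line to line.

\begin{lemma}\label{lemPert}
Let $x$ be a solution on $[0,t]$. Let $\tilde x$ be right continuous with left limits, and suppose that
\[
\tilde x(s)=x(0)+\int_0^sf(\tilde x,\tilde\Pi)\,dr+E(s),\qquad \sup_{s\le t}|E(s)|\le\eta,
\]
where $\tilde\Pi$ obeys \eqref{rule} at $\tilde x$. If $\eta\le\eta_0$, then $\sup_{s\le t}|\tilde x(s)-x(s)|\le C\eta$. The constants $C,\eta_0>0$ are uniform for bounded $t$ and $x(0)$.
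\end{lemma}

\begin{proof}
Since $x$ has bounded speed, $[0,t]$ splits into boundedly many intervals, on each of which either $d\ge-k/2$ throughout or $d\le k/2$ throughout. It suffices to treat one interval, absorbing the initial error into $E$. By symmetry, take it to be of the first kind. We work up to the first time that $|\tilde x-x|$ exceeds a small fixed constant, so that $\Pi_{2,1}=\tilde\Pi_{2,1}=0$.

Then $\dot u=-au$ and $\tilde u-u=O(\eta)$. Hence $u$ and $\tilde u$ lie strictly on the same side of $\alpha$, except on a set of times of measure $O(\eta)$. Off that set, \eqref{rule} gives $(\tilde d-d)(\tilde\Pi_{1,2}-\Pi_{1,2})\ge0$. So the drift of $\tilde d-d$ away from zero is at most $C|\tilde x-x|$ there. The jumps of $\tilde d$ are $O(\eta)$. Integrating from the last change of sign of $\tilde d-d$, we get
\[
|\tilde d(s)-d(s)|\le C\eta+C\int_0^s|\tilde x-x|\,dr .
\]
The drifts of $u$, $q_1+q_2$ and $v+\gamma d/2$ are linear and do not involve $\Pi_{1,2}$, so the errors in these three quantities obey the same bound. Together with $d$ they determine $x$. Gronwall's inequality completes the proof.
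\end{proof}

Thus the solution $x(\cdot\,;\xi)$ starting at $\xi$ is unique and depends continuously on $\xi$.

\begin{corollary}\label{corConc}
Fix $t$ and a compact set of states with positive queues. There is a $C$ such that, whenever $\bar X^n(0)=\xi$ lies in that set,
\[
P\Big(\sup_{s\le t}|\bar X^n(s)-x(s;\xi)|>r\Big)\le Ce^{-nr^2/C},\qquad 0<r\le1 .
\]
\end{corollary}

\begin{proof}
Stop $\bar X^n$ when it leaves a small tube around $x(\cdot\,;\xi)$. By \eqref{queues}, both queues are positive in the tube. Until the stopping time, $\bar X^n$ satisfies the equation in Lemma \ref{lemPert}, with $\tilde\Pi$ the routing indicators and $E$ a martingale plus $O(1/n)$. The martingale has jumps of size $O(1/n)$ at rate $O(n)$. Apply Bernstein's inequality for martingales and then the lemma. The term $O(1/n)$ is harmless, because the bound is trivial for $r\le n^{-1/2}$.
\end{proof}

\section{A Threshold That Guarantees Recovery}\label{secSafe}

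In this section we assume \eqref{stand} and $\alpha<2bm_2$. Put $h=u-v+\theta k$. Then
\begin{equation}\label{hd}
\dot d=h-\theta(d+k)-2U_1+2U_2,\qquad \dot h=-bh+(b-a)u+b\theta k+cU_2-\gamma U_1 .
\end{equation}
The \emph{free flow} is \eqref{ode} with $U_1=U_2=0$. Since $a\le b$,
\begin{equation}\label{free}
\text{a free flow that starts with $h\ge0$ and $d\ge-k$ has $h>0$ and $d>-k$ at all later times.}
\end{equation}
We shall also use the bound
\begin{equation}\label{push}
\dot d\le\alpha-2bm_2<0\qquad\text{when } d>k\text{ and }u<\alpha .
\end{equation}

\begin{lemma}\label{lemR}
If $U_1$ or $U_2$ vanishes a.e.\ after some time, then the solution recovers. Every state in
\[
\cR=\{u\le\alpha,\ |d|\le k,\ h\ge0\}
\]
recovers, and the recovering states form an open subset of $\bS$.
\end{lemma}

\begin{proof}
If $U_2=0$ eventually, then $u\to0$ and $\dot d\le u-\theta d$. Hence eventually $d<k$, the flow is free, and $x\to0$. The other case is symmetric.

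Next we show that a solution starting in the closed set $\cR$ stays there for a short time, and hence forever. If $d=-k$ initially, this follows from \eqref{free} and uniqueness. If $d>-k$ initially, then $U_2=0$ for a while. During that time $u<\alpha$, and so $d\le k$ by \eqref{push}. At a.e.\ time with $d=k$ we have $2U_1=h-2\theta k$. Thus $U_1=0$ and $\dot h>0$ a.e.\ on $\{h<0\}$, so $h$ stays nonnegative.

In $\cR$ we have $U_2=0$ a.e., because $0=\dot d=h+2U_2$ a.e.\ on $\{d=-k\}$. So the solution recovers. Openness follows from continuous dependence, since $\cR$ is a neighborhood of $0$ in $\bS$.
\end{proof}

\begin{lemma}\label{lemRelease}
A solution that does not recover passes through a release state with $d<\bar k$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemR}, the solution visits both $\{d\le-k\}$ and $\{d\ge k\}$ at arbitrarily late times. So there is a time $t_0$ with $d(t_0)=-k$ and $|d|<k$ just afterwards. The flow is free there, so $h(t_0)\ge0$. Since the solution avoids $\cR$, we have $u(t_0)=\alpha e^{aS_0}$ with $0<S_0\le S$.

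By \eqref{free}, the flow stays free until $u=\alpha$, and at that time $h>0$ and $d>-k$. Avoiding $\cR$ then forces $d>k$. Finally, $\dot d\le u-\theta d$ gives $d<\alpha\int_0^{S_0}e^{(a-\theta)s}ds\le\bar k$.
\end{proof}

A release state has $d>k$, so Lemma \ref{lemRelease} proves Theorem \ref{thSafe}.

\section{The Return Map}\label{secMap}

From now on we assume \eqref{rates}, $k_0\le k\le k^*$, $\alpha<2bm_2$ and $\beta<2am_1$. The coordinates $(u,v,d)$ evolve autonomously and determine whether the solution recovers, so we work with them.

An oscillation that starts at a release state has up to five phases: a burst of sharing by pool 2, a wait, a burst of sharing by pool 1, a slide along $d=-k$, and a second wait. We treat the last two phases first, because they can be described exactly.

\subsection{The Slide and the Second Wait}

For $w>0$, define
\[
\Delta(w,k)=\int_0^\infty e^{-\theta s}\big(\alpha e^{as}+\theta k-we^{bs}\big)^+ds-2k .
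\]
For $w<\alpha+\theta k$ the expression in parentheses has exactly one zero $s>0$, and that zero is simple. Hence $\Delta$ is smooth in this range, and
\begin{equation}\label{Dprop}
\partial_w\Delta<0,\qquad \partial_k\Delta<0,\qquad \Delta(0+,k)=k^*-k .
\end{equation}
For $w\ge\alpha+\theta k$ we have $\Delta=-2k$.

\begin{lemma}\label{lemExit}
Suppose that $d=-k$, $h=0$ and $u>0$, and put $w=v(\alpha/u)^{b/a}$. If $\Delta(w,k)\le0$, then the solution recovers. Otherwise it flows freely to the release state with $(v,d)=(w,k+\Delta(w,k))$.
\end{lemma}

\begin{proof}
If $u\le\alpha$, then the state is in $\cR$. Also $w\ge(u+\theta k)\alpha/u\ge\alpha+\theta k$, so $\Delta<0$.

If $u>\alpha$, then by \eqref{free} the flow is free until $u=\alpha$, at which time $v=w$. The value of $h$ at $s$ time units before that moment is $\alpha e^{as}+\theta k-we^{bs}$, and it vanishes at the starting time. Integrating the first equation of \eqref{hd} gives $d-k=\Delta(w,k)$ at the end. If this is not positive, the final state is in $\cR$.
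\end{proof}

We let $\cC$ be the curve $d=k+\Delta(v,k)$.

Now suppose that $d=-k$, $v\le\beta$ and $h<0$. The choice $U_2=-h/2$ keeps $d=-k$, and it is admissible because $-h\le\beta<2am_1$. By \eqref{hd}, $\dot h\ge b\theta k$ until $h=0$. So the solution slides along $d=-k$ for a bounded time and then reaches a state covered by Lemma \ref{lemExit}.

During the slide, $(u,v)$ follows the planar system
\begin{equation}\label{planar}
\dot u=-au+\tfrac c2(v-u-\theta k)^+,\qquad \dot v=-bv .
\end{equation}
Along \eqref{planar}, the quantity $v(\alpha/u)^{b/a}$ is nonincreasing, and it is constant once $h\ge0$. Let $\Psi(u,v,k)$ be its final value for the orbit that starts at $(u,v)$. This is the value of $w$ at the end of the slide.

\begin{lemma}\label{lemPsi}
On $\{h<0\}$ the function $\Psi$ is smooth, with $\partial_u\Psi<0$, $\partial_k\Psi>0$ and $\Psi\le v(\alpha/u)^{b/a}$.
\end{lemma}

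\begin{proof}
The function $\Lambda(t)=e^{at}u(t)$ satisfies
\[
\dot\Lambda=\tfrac c2\big(v(0)e^{(a-b)t}-\Lambda-\theta ke^{at}\big)
\]
up to the time $t_e$ at which $h=0$, and $\Psi=v(0)(\alpha/\Lambda(t_e))^{b/a}$. The time $t_e$ is a smooth function of the data, because $\dot h>0$. Since $\dot\Lambda(t_e)=0$, its variation does not contribute to the first derivatives of $\Lambda(t_e)$. The linear equation then shows that $\Lambda(t_e)$ has a positive derivative in $u(0)$ and a negative derivative in $k$. The last inequality holds because $\Lambda$ increases.
\end{proof}

\subsection{The Hump}

Consider the free flow from $(u,v,d)=(\alpha,\beta e^{bT},k)$. It reaches $v=\beta$ at time $T$, with
\[
u=\alpha e^{-aT},\qquad d=ke^{-\theta T}+k^*(e^{-aT}-e^{-\theta T})-\frac{\beta}{\theta-b}\big(1-e^{-(\theta-b)T}\big).
\]
If $d<-k$ and pool 1 could restore $d=-k$ instantly, then $u$ would jump to $u-\frac c2(d+k)$. This value is
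\begin{equation}\label{P}
P(T,k)=\rho\beta\big(1-e^{-(\theta-b)T}\big)+(1-\sigma)\alpha e^{-aT}+\tfrac c2(k^*-k)e^{-\theta T}-\tfrac c2k,
\end{equation}
where $\rho=c/(2(\theta-b))$ and $\sigma=c/(2(\theta-a))$. By \eqref{rates}, $0<\sigma<\rho<1$. We have
\[
P(0,k)=\alpha-ck,\qquad P(\infty,k)=\rho\beta-\tfrac c2k,\qquad P\le\rho\beta+\alpha,\qquad \partial_kP\le-\tfrac c2 .
\]
Moreover,
\[
e^{aT}\partial_TP=\tfrac c2\beta e^{-(\theta-a-b)T}-a(1-\sigma)\alpha-\tfrac c2\theta(k^*-k)e^{-(\theta-a)T}.
\]
The right side has a negative derivative in $T$ when $\beta(\theta-a-b)>\theta\alpha$. It is negative at $T=\infty$, and it is positive at $T=0$ for large $\beta$. So for large $\beta$, the function $P(\cdot,k)$ has exactly one critical point, which is a nondegenerate maximum.

Put $p_0=\rho\beta/2$ and $\bar w=\beta(\alpha/p_0)^{b/a}$. We fix $\beta$ so large that, in addition, for all $k\in[k_0,k^*]$,
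\begin{gather}
\rho\beta+\alpha+\theta k^*<\beta,\qquad \alpha<p_0<P(\infty,k),\label{B1}\\
p_0(\theta k_0/\beta)^{a/b}>\alpha,\qquad \bar w<\alpha,\qquad \Delta(\bar w,k_0)>0.\label{B2}
\end{gather}
This is possible because $\rho<1$, $a<b$ and $\Delta(0+,k_0)>0$.

Let $T_0>0$ be the unique solution of $P(T_0,k)=p_0$, and let $y_0=\beta e^{bT_0}$. For $y_0\le y\le\infty$, define
\begin{equation}\label{G}
G(y,k)=\Delta\Big(\Psi\big(P(b^{-1}\log(y/\beta),k),\,\beta,\,k\big),\,k\Big).
\end{equation}

\begin{lemma}\label{lemG}
The function $G(\cdot,k)$ has exactly one critical point $y_c\in(y_0,\infty)$, a nondegenerate maximum, and $G(y_0,k)<G(\infty,k)<G(y_c,k)$. The functions
\[
g_1(k)=G(\infty,k),\qquad g_2(k)=G(y_c(k),k)
\]
have negative derivatives, and they have zeros $k_1$ and $k_2$ with $k_0<k_1<k_2<k^*$.
\end{lemma}

\begin{proof}
In \eqref{G} we have $p_0\le P\le\rho\beta+\alpha$. By \eqref{B1}, Lemma \ref{lemPsi} applies, and it gives $\Psi\le\bar w<\alpha$. By \eqref{Dprop}, $G$ is a function of $P$ with positive derivative. This proves the first sentence.

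Next, $\partial_kG=\partial_k\Delta+\partial_w\Delta\,(\partial_k\Psi+\partial_u\Psi\,\partial_kP)<0$, also at $y=\infty$. Hence $g_1'<0$ and $g_2'<0$. Finally, $g_1<g_2$, $g_1(k_0)\ge\Delta(\bar w,k_0)>0$ and $g_2(k^*)<\Delta(0+,k^*)=0$.
\end{proof}

\subsection{One Full Oscillation}

Below, $o(1)$ refers to the limit $M\to\infty$, uniformly in $\gamma,m_1,m_2\ge M$ and in $k$.

\begin{lemma}\label{lemCycle}
Start from a release state with $d\le2k^*$ and amplitude $y$. The following hold uniformly over such states.
\begin{enumerate}
\item[(a)] If $y\ge y_0$, then the solution completes a slide, with a final value $w$ such that $\Delta(w,k)=G(y,k)+o(1)$. On compact subsets of $\{y_0<y<\infty\}$, $w$ is a smooth function of the initial $(v,y,k)$. It converges there with all derivatives to the value of $\Psi$ in \eqref{G}.
\item[(b)] If $y<y_0$, then the solution either enters $\cR$ or completes a slide with $\Delta(w,k)\le G(y_0,k)+o(1)$.
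\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The first burst.} We have $\Pi_{1,2}=1$ until $d=k$. By \eqref{push} this takes time $o(1)$, so the burst ends at a point $(u_1,v_1,k)$ with $u_1=\alpha-o(1)$ and $u_1<\alpha$. Put $e=\gamma(d-k)$ and use the time variable $s=\gamma\lambda_2t$. Then
\begin{equation}\label{burst}
\frac{du}{ds}=-\frac{au}{\gamma\lambda_2},\qquad \frac{dv}{ds}=1-\frac{v}{\lambda_2}-\frac{bv}{\gamma\lambda_2},\qquad \frac{de}{ds}=-2+\frac{u+v-\theta d}{\lambda_2}.
\end{equation}
For bounded $v$, this field converges with all derivatives to $(0,1,-2)$. The limit field conserves $v+e/2=y$ and is transversal to $\{e=0\}$. So for bounded $y$, $(u_1,v_1)\to(\alpha,y)$ with all derivatives. Since $v$ does not decrease during the burst, we also have $v_1\to\infty$ when both $y$ and $M$ tend to infinity.

\emph{The first wait.} If $h\ge0$ at the end of the burst, the state is in $\cR$. Otherwise the flow is free, and $d$ decreases as long as $h<0$ and $d\ge-k$. So the solution either enters $\cR$ or reaches $d=-k$ with $h<0$ and $u<\alpha$. In the latter event there are two cases.

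\emph{Case A: $v\le\beta$ at that time.} The slide begins at once, from a point with $v>\theta k_0$. Compare it with the orbit of \eqref{planar} from $(p_0,\beta)$. When that orbit reaches the same level $v$, its first coordinate is at least $p_0(v/\beta)^{a/b}$, which exceeds $\alpha$ by \eqref{B2}. Orbits of \eqref{planar} do not cross. Hence $w\ge\Psi(p_0,\beta,k)$, and so $\Delta(w,k)\le G(y_0,k)$.

\emph{Case B: $v>\beta$ at that time.} The flow remains free until $v=\beta$, which occurs at time $T=b^{-1}\log(v_1/\beta)$ after the first burst. By \eqref{B1}, $h<0$ throughout, so $d<-k$ at the end. This value of $d$ is bounded uniformly in $T$.

Then $\Pi_{2,1}=1$ until $d=-k$. In the time variable $\lambda_1t$, the field for $(u,v,d)$ converges with all derivatives to $(c,0,2)$, which is transversal to $\{d=-k\}$. So the second burst ends at
\[
(u,v)=(P(T,k),\beta)+o(1),
\]
uniformly in $T$. There $h<0$ by \eqref{B1}, and a slide follows.

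\emph{Conclusion.} If $y<y_0$, then in Case B we have $T\le T_0+o(1)$ and hence $P(T,k)\le p_0+o(1)$. Together with Case A, this proves (b).

If $y\ge y_0$, then $T\equiv b^{-1}\log(v_1/\beta)\ge T_0-o(1)$, so $P(T,k)\ge p_0-o(1)$. Since $p_0>\alpha$, the derivation of \eqref{P} shows that the free flow from $(u_1,v_1,k)$ has $d<-k$ at time $T$. Thus Case B occurs. The estimate in (a) follows, and it is uniform because $P$ is continuous at $T=\infty$. Smooth convergence holds for the two bursts, the first wait is explicit, and $\Psi$ does not depend on $M$.
\end{proof}

In case (a), put
\[
\psi(v,y,k)=w+\gamma\Delta(w,k)/2 .
\]
By Lemma \ref{lemExit}, the solution recovers if $\Delta(w,k)\le0$. Otherwise it reaches a release state on $\cC$ with amplitude $\psi$. Since $w\le\bar w+o(1)<\beta$, the second alternative holds whenever $\psi\ge\beta$.

Let $k\le k_2+\delta<k^*$. By \eqref{Dprop}, $\Delta(\cdot,k)$ has exactly one zero, and it is simple. A release state on $\cC$ with amplitude $y$ satisfies $\Delta(v,k)=2(y-v)/\gamma$. For bounded $y$ and large $M$, the implicit function theorem gives a unique solution $v(y,k)$, which converges with all derivatives to that zero. We define the \emph{return map} by
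\[
F(y)=\psi(v(y,k),y,k).
\]
This is the exact return map of the fluid model. By Lemma \ref{lemCycle},
\begin{equation}\label{conv}
\psi/\gamma\to G/2\quad\text{and}\quad F/\gamma\to G/2
\end{equation}
with all derivatives, including those in $k$, on compact subsets of $\{y_0<y<\infty\}$.

\section{Collapse and Chaos}\label{secChaos}

We now prove Theorem \ref{thMain} and Corollary \ref{corOver}. Throughout, $M$ is large.

\subsection{Low and High Thresholds}

Let $k_0\le k\le k_1-\delta$. Then $G(y,k)\ge g_1(k_1-\delta)>0$ for all $y\ge y_c$. By Lemma \ref{lemCycle}, a release state with $d\le 2k^*$ and $y>y_c$ is followed by one with $d<k^*$ and amplitude of order $\gamma$. This amplitude again exceeds $y_c$, so these states never recover. They include an open piece of the plane $\{u=\alpha\}$, and the states that flow freely into that piece contain an open set. This proves (i).

Let $k_2+\delta\le k\le k^*$. Then $G\le g_2(k_2+\delta)<0$, so $\cN$ is empty by Lemmas \ref{lemRelease}, \ref{lemCycle} and \ref{lemExit}. For $k\ge k^*$, apply Theorem \ref{thSafe}. This proves (iv).

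\subsection{Recovery Outside a Null Set}

Let $k_1+\delta\le k\le k_2-\delta$. By Lemma \ref{lemG}, $G(\cdot,k)$ has exactly two zeros $y_-<y_+$, both simple, and it is negative at $y_0$ and at $\infty$. Let $I\subset(y_0,\infty)$ be the interval obtained by enlarging $[y_-,y_+]$ by a small fixed amount at each end. By Lemma \ref{lemCycle}, a release state with $d\le2k^*$ and amplitude outside $I$ recovers.

By \eqref{conv}, a point $y\in I$ can have $F(y)\in I$ only if it is within $o(1)$ of $y_-$ or $y_+$. On small fixed neighborhoods of these two points, $|F'|$ is of order $\gamma$, and $F$ runs between negative values and positive values of order $\gamma$. Hence $I\cap F^{-1}(I)$ consists of two disjoint intervals $I_-$ and $I_+$ in the interior of $I$. Each is mapped diffeomorphically onto $I$, with $|F'|\ge4$.

It follows that $K=\bigcap_{j\ge0}F^{-j}(I)$ is a Cantor set on which $F$ is conjugate to the shift; see \cite[Ch.~4]{F97}. It is covered by $2^j$ intervals of length at most $4^{-j}|I|$, so it has measure zero. A release state on $\cC$ fails to recover exactly when its amplitude is in $K$. With Lemmas \ref{lemRelease} and \ref{lemCycle}, this gives the characterization in (ii).

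It remains to show that $\cN$ is null. A solution that does not recover eventually slides, so it has a first entrance point into the closed set
\[
\cB=\{d=-k,\ v\le\beta,\ h\le0\}.
\]
At that point $\Psi(u,v,k)$ belongs to the null set $v(K,k)$. Since $\partial_u\Psi\ne0$ on $\{h<0\}$, the possible entrance points have zero area in the plane $\{d=-k\}$.

Before that time the solution avoids both $\cB$ and $\cR$. By \eqref{hd}, it therefore has $U_1=U_2=0$ at a.e.\ time with $|d|=k$. So it follows the free flow, except on intervals in $\{d>k,u<\alpha\}$ or in $\{d<-k,v<\beta\}$. By \eqref{push} and its mirror image, two intervals of the same kind are separated by a crossing of the strip $\{|d|<k\}$. Thus the path up to $\cB$ consists of finitely many arcs of three affine vector fields. The arcs are joined on the four planes $d=\pm k$, $u=\alpha$ and $v=\beta$.

Each of these fields is transversal to each of these planes, except possibly along a line. Take a set of zero area in one of the planes, and form the union of the orbits of one field through it. This union has zero volume. It also meets each of the four planes in zero area, for otherwise transversality would give it positive volume. By backward induction on the arcs, the initial points with any given finite sequence of fields and planes form a null set. There are countably many such sequences, so (ii) is proved.

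\subsection{The Chaotic Window}

By \eqref{conv}, for $k$ near $k_2$ the map $F$ has a unique critical point $\hat y(k)$ near $y_c$. Write
\[
\gamma^{-1}F(\hat y+s)=H(k)-A(k)s^2+B(s,k)s^3 .
\]
The functions $\hat y$, $H$, $A$ and $B$ converge with all derivatives. The limit of $H$ is $g_2/2$, and the limit of $A$ is positive. In the coordinate $\zeta=\gamma A(y-\hat y)$, the map $F$ becomes
\[
\zeta\mapsto t-\zeta^2+\frac{\zeta^3}{\gamma A^2}B\Big(\frac{\zeta}{\gamma A},k\Big),\qquad t=\gamma^2A(k)\Big(H(k)-\frac{\hat y(k)}{\gamma}\Big).
\]

As a function of $k$, $t/\gamma^2$ converges smoothly to a function with a simple zero at $k_2$. So the range $1.5\le t\le1.6$ corresponds diffeomorphically to an interval $W$ of thresholds. This interval has length of order $\gamma^{-2}$ and lies within $o(1)$ of $k_2$. All derivatives of $k$ with respect to $t$ are $O(\gamma^{-2})$. Denote the rescaled map by $f_t$. Then
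\begin{equation}\label{quad}
f_t(\zeta)\to Q_t(\zeta)\equiv t-\zeta^2\qquad\text{with all derivatives, for }(t,\zeta)\in[1.5,1.6]\times[-2,2].
\end{equation}

Each $Q_t$ maps $[-1.7,1.7]$ into $[-1.39,1.6]$. Hence $F$ maps $J=\{y:|\zeta|\le1.7\}$ into its interior. By continuity of $\psi$, all release states near the corresponding arc of $\cC$ belong to $\cN$. As in (i), $\cN$ has nonempty interior.

For the rest of (iii) we use three known results. They concern a smooth family $f_t$ of maps of a compact interval into itself, with a single critical point $0$ that is interior and nondegenerate.
\begin{itemize}
\item (Singer \cite[\S II.6]{MS93}.) If $f_t$ has negative Schwarzian derivative, then every attracting or neutral periodic orbit attracts the critical point or an endpoint of the interval.
\item (Gao and Shen \cite[Main Theorem]{GS14}.) Suppose that $f=f_{t_*}$ has no attracting or neutral periodic orbit, and that
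\[
\sum_{j\ge0}\frac1{|(f^j)'(f(0))|}<\infty,\qquad \Sigma\equiv\sum_{j\ge0}\frac{(\partial_tf_t)|_{t=t_*}(f^j(0))}{(f^j)'(f(0))}\ne0 .
\]
Then $t_*$ is a Lebesgue density point of the set of $t$ for which $|(f_t^j)'(f_t(0))|$ grows exponentially in $j$ (the Collet--Eckmann condition).
\item (\cite[\S\S V.1, V.3, V.4]{MS93}.) A unimodal map of this kind that has negative Schwarzian derivative, preserves the boundary, has repelling boundary fixed point and satisfies the Collet--Eckmann condition has an ergodic absolutely continuous invariant probability measure. This measure has positive Lyapunov exponent and is the limiting empirical distribution of a.e.\ orbit.
\end{itemize}

We check the hypotheses. The positive fixed point of $Q_t$ is $p=(\sqrt{1+4t}-1)/2$, and it is repelling because $2p>1$. We have
\[
Q_t^3(0)-p=(p-t+t^2)(p+t-t^2).
\]
On $[1.5,1.6]$ the first factor is positive. The second factor has a negative derivative, and it is positive at $t=1.5$ and negative at $t=1.6$. So the product has a simple zero. Let $p_t$ be the corresponding repelling fixed point of $f_t$. By \eqref{quad}, $f_t^3(0)-p_t$ has a simple zero $t_*\in(1.5,1.6)$.

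Regard $f_t$ as a map of the interval bounded by its negative fixed point and the other preimage of that point. This interval lies between $[-1.7,1.7]$ and $[-2,2]$, it is invariant, and the negative fixed point is repelling. By \eqref{quad}, $f_t'f_t'''-\frac32(f_t'')^2\to-6$, so the Schwarzian derivative is negative. At $t_*$, the critical point and the endpoints all land on repelling fixed points. Singer's theorem therefore excludes attracting and neutral orbits.

The first series above converges geometrically. Summing the geometric tail of the second gives
\[
\Sigma=\frac{1}{(f^2)'(f(0))}\,\frac{d}{dt}\big(f_t^3(0)-p_t\big)\Big|_{t=t_*}\ne0 .
\]
We apply the second result on $[-1.7,1.7]$, and then the third on the larger interval. This proves (iii) and completes the proof of Theorem \ref{thMain}.

\subsection{A Single Overload Incident}

\begin{proof}[Proof of Corollary \ref{corOver}]
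If $z\le\tau_{2,1}$, then $x_z\in\cR$. Otherwise the flow from $x_z$ is free for time $s=a^{-1}\log(z/\tau_{2,1})$. It then has $u=\alpha$, $v=0$ and
\[
d=k^*\big(1-e^{-(\theta-a)s}\big)-ke^{-\theta s}.
\]
This value increases strictly with $z$, from $-k$ to $k^*-o(1)$. If $d\le k$, the state is in $\cR$. Otherwise it is a release state, and its amplitude $y=\gamma(d-k)/2$ sweeps out any given bounded interval of $(0,\infty)$ when $M$ is large.

In case (ii), $x_z\in\cN$ if and only if $y\in I$ and $\psi(0,y,k)\in K$. By \eqref{conv}, $\psi(0,\cdot,k)$ has two monotone branches onto $I$, just as $F$ does. So the set in question consists of two disjoint copies of $K$.

Now let $k\in W$. By the intermediate value theorem, we can choose $z$ so that the first burst ends with the same $v_1$ as the burst from the point of $\cC$ with amplitude $\hat y$. By \eqref{burst}, the two values of $u_1$ differ by $O(1/(\gamma\lambda_2))$. The remaining phases are Lipschitz uniformly in $M$, so the two next amplitudes differ by $O(1/\lambda_2)$. This is $o(1/\gamma)$, because $\lambda_2\ge\gamma m_2$. But $F(\hat y)$ lies in $J$, at a distance of order $1/\gamma$ from its endpoints. Hence this $z$, and all nearby values, lead into $J$.
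\end{proof}

\begin{remark}
The oscillations do not depend on the load being exactly critical. If both arrival rates are lowered by the same amount, the equations for $(u,v,d)$ are unchanged as long as both queues are positive. Along the oscillations with amplitudes in $K$ or $J$, both $u$ and $v$ are bounded away from zero. By the analogue of \eqref{queues}, positive queues then stay positive if the reduction is small. So these oscillations also occur in strictly underloaded systems.
\end{remark}

\section{Recovery Times in the Stochastic System}\label{secStoch}

We prove Theorem \ref{thStoch}. All fluid parameters are now fixed. We take $\epsilon$ so small that $\{x\in\bS:|x|\le2\epsilon\}\subset\cR$.

\subsection{Sampling Once per Oscillation}

Let $J^*=K$ in case (a) and $J^*=J$ in case (b). Fix a small $s_0>0$. Let $\cA$ be the compact set of points $(u,v,d)$ from which the free flow arrives after time $s_0$ at a release state on $\cC$ with amplitude in $J^*$. Before the arrival, $u>\alpha$ and $d>0$, so no customers are being sent to the other pool.

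For a state $\xi$ near the first half of these arcs, let $\chi(\xi)$ be the amplitude of the second release state on the solution from $\xi$. Let $L(\xi)+s_0$ be the time of that release, and put $\Phi(\xi)=x(L(\xi);\xi)$. These functions are smooth, and $L$ is bounded away from $0$ and $\infty$. The function $\chi$ is constant along the free flow, and $\chi\circ\Phi=F\circ\chi$ near $\cA$.

Define the compact set
\[
V=\{x\in\bS:\ \dist((u,v,d),\cA)\le\eta,\ \ q_1\wedge q_2\ge q_-,\ \ q_1+q_2\le q_+\}.
\]
We take $\eta$ so small that $\chi(V)$ lies in the interior of $I_-\cup I_+$ in case (a), and in $J$ in case (b). During an oscillation started in $V$, both $u$ and $v$ stay in a compact subset of $(0,\infty)$. So by \eqref{queues}, if $q_->0$ is small and $q_+$ is large, the points of $\Phi(V)$ satisfy the two queue constraints with a fixed margin.

Suppose that $\bar X^n(0)\in V$. Set $t_0=0$, $\xi_j=\bar X^n(t_j)$ and $t_{j+1}=t_j+L(\xi_j)$, up to the first index $N$ with $\xi_N\notin V$. Let $D_j$ be the largest distance, over $[t_j,t_{j+1}]$, between $\bar X^n$ and the fluid solution restarted from $\xi_j$. By Corollary \ref{corConc}, conditionally on the past and on $\{j<N\}$,
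\begin{equation}\label{Dj}
P(D_j>r)\le Ce^{-nr^2/C},\qquad 0<r\le1 .
\end{equation}
Below, $r_0>0$ is a constant that is small compared with $\epsilon$, $\eta$ and the margin.

\subsection{Exponentially Slow Recovery}

In case (b), the $(u,v,d)$ coordinates of every point of $\Phi(V)$ lie in $\cA$. So if $D_j\le r_0$, then $\xi_{j+1}\in V$ and $|\bar X^n|>\epsilon$ throughout $[t_j,t_{j+1}]$. By \eqref{Dj} and a union bound, this holds for the first $e^{nr_0^2/(2C)}$ steps with probability tending to one. This proves (b) for every $\xi$ in the interior of $V$.

\subsection{Logarithmic Recovery}

Consider case (a). If $\xi\notin\cN$, then $T^n$ is tight by Corollary \ref{corConc}. So let $\xi\in\cN$. By Theorem \ref{thMain}(ii), the solution from $\xi$ reaches $\cA$, with positive queues. We choose $q_\pm$ so that this state is interior to $V$.

The solution stays in a compact set of states with positive queues, and outside $\cR$. Apply Lemma \ref{lemPert} and Corollary \ref{corConc} on successive unit time intervals. With probability tending to one, the error after $j$ intervals is at most $C^jn^{-1/3}$, for as long as this quantity is small. This gives the lower bound on $T^n$.

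For the upper bound we may assume that $\bar X^n(0)\in V$. Put $\ell_j=\dist(\chi(\xi_j),K)$. For $y\in I_\pm$, pulling back the point of $K$ nearest to $F(y)$ shows that $\dist(F(y),K)\ge4\dist(y,K)$. Hence
\begin{equation}\label{grow}
\ell_{j+1}\ge4\ell_j-C_1D_j\qquad\text{if } j<N\text{ and }D_j\le r_0,
\end{equation}
for a constant $C_1$. We proceed in three steps.

\emph{Step 1: noise moves the state off $K$.} Let $\xi'=\bar X^n(s_0/2)$. We claim that for every $\omega>0$ there is a $p>0$ such that, for large $n$ and all $\xi_0\in V$,
\begin{equation}\label{kick}
P\big(\dist(\chi(\xi'),K)\ge\omega/\sqrt n\big)\ge p .
\end{equation}
On $[0,s_0/2]$, both routing indicators vanish while the chain is near the fluid path. Since $\chi$ is constant along the free flow, $\chi(\bar X^n)-\chi(\xi_0)$ is then a martingale plus $O(1/n)$.

The gradient of $\chi$ in $(u,v,d)$ does not vanish, because $\partial_y\psi\ne0$ near $y_\pm$. Class-1 arrivals and the service completions of shared customers in the two pools all occur at rates of order $n$, and their jump vectors span $(u,v,d)$ space. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK86}, $\sqrt n(\chi(\xi')-\chi(\xi_0))$ is asymptotically normal along any convergent sequence of initial states in $V$. The limit has mean zero and a variance bounded away from $0$ and $\infty$.

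By bounded distortion \cite[Ch.~4]{F97}, there is a $\nu>0$ such that every short interval contains a subinterval of relative length $\nu$ that misses $K$. So, within distance $3\omega/(\nu\sqrt n)$ of $\chi(\xi_0)$, there is an interval of length $3\omega/\sqrt n$ that misses $K$. The probability that $\chi(\xi')$ falls in its middle third is bounded below, by the normal limit and the compactness of $V$. This proves \eqref{kick}.

\emph{Step 2: the distance grows.} Condition on the event in \eqref{kick}, and on $\xi'$ being near the fluid path, which fails with probability $o(1)$. Redefine $\ell_0=\dist(\chi(\xi'),K)$, and measure $D_0$ from the solution restarted at $\xi'$. Since $\chi$ is constant along the free flow, \eqref{grow} still holds for $j=0$.

By \eqref{Dj}, we can fix $\omega$ so large that, for large $n$, the following event has conditional probability at least $1/2$:
\[
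D_j\le r_0\quad\text{and}\quad C_1D_j\le2^{j+1}\omega/\sqrt n\qquad\text{for all } j<N\wedge\lceil\log_2n\rceil .
\]
On this event, \eqref{grow} gives $\ell_j\ge2^j\omega/\sqrt n$ by induction. Since $\chi$ is bounded on $V$, this forces $N\le\lceil\log_2n\rceil$. By the Markov property,
\[
P(N>i\lceil\log_2n\rceil)\le(1-p/4)^i,\qquad i\ge1 .
\]
Thus $t_N/\log n$ is tight.

\emph{Step 3: leaving $V$ leads to recovery.} With probability tending to one, $D_j\le r_0$ for all $j<N$. Then $\xi_N$ is within $r_0$ of $\Phi(\xi_{N-1})$. It satisfies the queue constraints but is not in $V$, so $\Phi(\xi_{N-1})$ is at distance at least $\eta/2$ from $\cA$.

The points of $\Phi(V)$ at distance at least $\eta/2$ from $\cA$ form a compact set. Each of them flows to a release state on $\cC$ with amplitude outside $K$, and so recovers. By continuous dependence, if $r_0$ is small, all solutions that start within $r_0$ of this set enter $\{|x|<\epsilon/2\}$ within a bounded time. By Corollary \ref{corConc}, $T^n\le t_N+C$ with probability tending to one. This completes the proof of Theorem \ref{thStoch}.

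\section{Conclusions}\label{secConc}

We asked whether raising the activation threshold of FQR-ART can harm recovery. For the normally loaded systems considered here, it cannot once the threshold has reached the explicit value $\bar k$, provided that $\alpha<2bm_2$. Below that value it can. In the systems of Theorem \ref{thMain}, a threshold that gives recovery from almost every state can be raised to one that gives a lasting, and even chaotic, congestion collapse. Consequently, a successful numerical test of one threshold does not by itself certify any larger one.

Several questions remain. First, we have not estimated $M$, so we do not know the smallest inefficiency at which the reversal occurs, or how wide the harmful window can be. Second, Theorem \ref{thMain} does not describe all thresholds within $\delta$ of $k_1$ or $k_2$. Third, with unequal abandonment rates or general ratio parameters the total queue length enters the dynamics, and our reduction to one dimension no longer applies. Finally, our mechanism uses both asymmetry and fast abandonment, and it leaves open the bi-stability conjecture of \cite{PW16} for the symmetric model.

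\end{document}
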